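# No Cheaper than Synthetic Data: The Price of Source-free Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

In source-free domain adaptation, the owner of sensitive data releases a model, and an unknown target domain adapts it without seeing the data. We determine what this separation costs when the model must be differentially private. We assume the consistency and expansion conditions of self-training theory, and that a constant fraction of each target class is source-like. If source and target data may be processed together, $O(\mathrm{VC}(\mathcal H))$ source examples suffice for private adaptation. If the model must be released first, and the source-like fraction is below one half, adaptation is possible exactly when $\mathcal H$ has finite Littlestone dimension. For finite classes on a domain $\mathcal X$, its worst-case cost is $\widetilde\Theta(\log|\mathcal H|\sqrt{\log|\mathcal X|})$. Both answers coincide with those for releasing a private synthetic copy of the whole source. The lower bounds hold even when the target knows its true clusters and lacks a single bit. The main tool is a higher-order fingerprinting inequality.

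## 1 Introduction

The usual argument for source-free unsupervised domain adaptation (SFUDA) is privacy: a hospital may share a model when it cannot share its records. Some restriction on the model is needed to give this meaning, since an unrestricted model can store its training set. We use differential privacy.

Two strategies are common. One reconstructs a surrogate of the source and adapts as usual [3]. The other extracts supervision from the model and the target data directly [2]. Divide and Contrast (DaC) [1] takes the second idea far. It asks the model which target samples are *source-like*, treats those as the source, and spreads their labels to the *target-specific* remainder through local consistency.

This suggests a real saving. The model would not have to describe the source. It would only have to *recognize* the source when the target presents part of it, and recognition is often much cheaper than description.

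We show that in the worst case there is no saving. Let $\omega$ be the source-like fraction of each target class. Table 1 lists the number of source examples needed under privacy.

| Setting | Possible for | Worst-case cost for finite classes |
|---|---|---|
| Source-present, any $\omega>0$ | every VC class | $O(\log\lvert\mathcal H\rvert)$ |
| Source-free, $\omega>1/2$ | every privately learnable class | $O(\log\lvert\mathcal H\rvert)$ |
| **Source-free, $\omega<1/2$** | **exactly the Littlestone classes** | $\widetilde\Theta(\log\lvert\mathcal H\rvert\sqrt{\log\lvert\mathcal X\rvert})$ |
| Synthetic source data [8, 9, 11] | exactly the Littlestone classes | $\widetilde\Theta(\log\lvert\mathcal H\rvert\sqrt{\log\lvert\mathcal X\rvert})$ |

*Table 1: The cost of private adaptation, for expansion parameter $q=0$.*

Known lower bounds do not give the third row. They argue that an accurate output reveals many facts about the source. Here the target already holds a large part of the source distribution, and it asks one question, fixed before the model is trained.

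Our contributions are: 1) the worst-case price of source-free adaptation up to logarithmic factors, which can be exponentially larger than the source-present price; 2) a characterization of the classes that admit it; 3) a fingerprinting inequality of arbitrary order that tolerates side information; 4) as a consequence, a strengthening of the query release lower bound of Bun, Ullman and Vadhan [9], at constant accuracy, from all queries at once to one fixed query.

## 2 Related Work

**Adaptation under expansion.** The guarantees of Wei et al. [4], Cai et al. [5] and Lang et al. [6] start from a teacher that is mostly right on the target, or on a region that is supplied to the learner. DaC [1] finds such a region by confidence and takes its cleanliness as an empirical fact. We study the cost of making that step provable. Goldwasser et al. [7] perform it for every VC class, using the source sample itself. Our division procedure is a variant of theirs.

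**Private learning and data release.** Private learning requires finite Littlestone dimension [13], and nearly linearly many examples in that dimension suffice [14]. Public unlabeled data remove the requirement through a covering argument [15], which we also use. Adaptation from a public source to a private target [16] is the reverse of our setting. For synthetic data, the worst-case rate is due to [8, 9], with refinements in [10], and the characterization is due to [11, 12]. Our source-free upper bounds call these algorithms. The new content is the lower bounds.

**Lower bound techniques.** The arcsine prior and the first-order fingerprinting identity come from Tardos [17] and Dwork et al. [18]. The moment matching in Lemma A.5 is a version of the dual polynomial for OR [19], used as in bounded indistinguishability [20]. The Ramsey argument follows Alon et al. [13]. The obstruction that ends it is the small margin of threshold matrices [21]. We are not aware of earlier versions of Lemmas A.3 and A.4.

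## 3 Preliminaries and Analysis

**Preliminary.** Let $\mathcal X$ be countable and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be a countable class. Write $d\ge1$ for its VC dimension and $L$ for its Littlestone dimension. The dual VC dimension $d^*$ is the largest number of hypotheses on which points of $\mathcal X$ realize every bit pattern.

A *task* consists of a source distribution $P$, a target distribution $Q$, a labeling $h^*\in\mathcal H$, and transformation sets $\mathcal B(x)\ni x$. Let $\mathcal X_i=\{h^*=i\}$, and let $Q_i$ be $Q$ conditioned on $\mathcal X_i$. Two points of $\operatorname{supp}Q$ are *neighbors* if their transformation sets meet. The set of neighbors of points in $U$ is $\mathcal N(U)$. The *source-like part* of the target is the pointwise minimum $O=\min(P,Q)$.

**Assumptions.** Fix constants $\omega,\gamma\in(0,1)$ and $0\le q\le\omega/40$.

**Definition 3.1.** A task is *admissible* if the following hold for every class with $Q(\mathcal X_i)>0$.

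- *Consistency:* $h^*$ is constant on $\mathcal B(x)$ for every $x\in\operatorname{supp}Q_i$.
- *Expansion:* $Q_i(\mathcal N(U)\setminus U)\ge\min\{\gamma,Q_i(U)\}$ for every $U\subseteq\operatorname{supp}Q_i$ with $q<Q_i(U)\le1/2$.
- *Overlap:* $O(\mathcal X_i)\ge\omega\,Q(\mathcal X_i)$.

The second condition is class-wise $(q,\gamma)$-constant expansion [1, 4], with the usual restriction to sets of at most half a class.

An algorithm $M$ on $n$ examples is *private* if
$$\Pr[M(S)\in E]\le e\cdot\Pr[M(S')\in E]+\delta,\qquad \delta=10^{-4}n^{-2},$$
for all events $E$ and all inputs $S,S'$ differing in one example.

**Definition 3.2.** Let $S$ consist of $n$ independent draws from $P$, labeled by $h^*$.

- A *source-present* scheme maps $(S,Q,\mathcal B)$ to a classifier and is private in $S$.
- A *source-free* scheme consists of a private algorithm $M$ that sees only $S$, and an arbitrary *adapter* that maps $(M(S),Q,\mathcal B)$ to a classifier.

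A scheme *succeeds* if, on each admissible task, its target error is at most $1/10$ with probability at least $9/10$. We write $n_{\rm SP}(\mathcal H)$ and $n_{\rm SF}(\mathcal H)$ for the least $n$ at which a successful scheme of each kind exists.

The target party knows $Q$, as it does when $Q$ is uniform on its dataset. The model may be any object, the output need not lie in $\mathcal H$, and computation is unlimited. Implicit constants depend only on $\omega$ and $q$. The notation $\widetilde O$ hides powers of the logarithm of its argument.

**Theoretical analysis.** We first record two cheap regimes.

**Claim 3.1.**

(a) For every $\omega>0$, $n_{\rm SP}(\mathcal H)=O(d)$.

(b) If $\omega>1/2+q$, any private learner with small enough constant source error and failure probability at most $1/10$ gives a successful source-free scheme. In particular, $n_{\rm SF}(\mathcal H)=O(\log|\mathcal H|)$.

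**Remark 1.** Privacy alone is therefore cheap, and so is going source-free when most of the target is source-like. In the second case there is no need to divide, because an ordinary classifier wins the vote in each class. The next theorem covers the range where source-like samples can be outvoted.

**Theorem 3.2 (The price of source-free adaptation).** Let $\omega<1/2$.

(a) For all finite $\mathcal H$ and $\mathcal X$, $\ n_{\rm SF}(\mathcal H)=\widetilde O(\log|\mathcal H|\sqrt{\log|\mathcal X|})$.

(b) There are constants $c_0,C_0>0$ with the following property. Let $\ell_H,\ell_X\ge2$ and $\ell=\lceil\log_2(\ell_H\ell_X)\rceil$ satisfy $\min\{\ell_H,\ell_X\}\ge C_0\ell^8$. Then some class of linear classifiers on a set $\mathcal X$ of Boolean vectors has $\log_2|\mathcal H|\le\ell_H$, $\log_2|\mathcal X|\le\ell_X$, and
$$n_{\rm SF}(\mathcal H)\ \ge\ c_0\,\frac{\ell_H\sqrt{\ell_X}}{\ell^6}.$$
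This holds even if $\mathcal B$ is fixed in advance, the two classes are balanced, and all target points of a class are neighbors.

**Theorem 3.3 (Every class).** Let $\omega\le1/2$. Then $n_{\rm SF}(\mathcal H)<\infty$ if and only if $L<\infty$. Moreover,
$$n_{\rm SF}(\mathcal H)\ge\tfrac1{11}\sqrt{\lfloor d^*/2\rfloor}.$$

**Remark 2.** For the class that selects one of $N$ Boolean features, $n_{\rm SP}=O(\log N)$ and $n_{\rm SF}=\widetilde\Theta(\sqrt N)$. For linear classifiers on $\mathbb Q^2$, $n_{\rm SP}=O(1)$, while no amount of source data permits source-free adaptation.

All proofs are in Appendix A.

## 4 Dividing and Contrasting with a Private Source

One procedure gives Claim 3.1(a) and the upper bounds in both theorems. Put $\tau=\lceil1000/\omega\rceil$ and $\zeta=\tau^{-2}$. The procedure touches the source only through an estimate $\mathrm{Est}:\mathcal H\to[0,1]$ satisfying
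$$|\mathrm{Est}(h)-P(h\ne h^*)|\le\zeta\quad\text{for all }h\in\mathcal H.\tag{1}$$

### 4.1 Data Segmentation

Using $Q$ alone, choose a smallest set $\mathcal V\subseteq\mathcal H$ such that every $h\in\mathcal H$ has some $v\in\mathcal V$ with $Q(h\ne v)\le\zeta$. Define
$$\mathrm{cost}(v)=\inf\{\mathrm{Est}(h):h\in\mathcal H,\ Q(h\ne v)\le\zeta\}.$$

1. Choose $v_0\in\mathcal V$ minimizing the cost to within $\zeta$, and set $R_0=\emptyset$.
2. For $t=1,\dots,\tau$, choose $v_t\in\mathcal V$ maximizing
$$\tau^{-1}Q(\{v\ne v_0\}\setminus R_{t-1})-\mathrm{cost}(v)$$
to within $\zeta$. Set $R_t=R_{t-1}\cup\{v_t\ne v_0\}$.
3. Declare $\mathcal D_O=R_\tau$ target-specific and its complement $\mathcal D_S$ source-like.

Thus a point is set aside when a hypothesis that fits the source disputes its pseudo-label.

### 4.2 Label Propagation

Each connected component of the neighbor graph receives the $Q$-weighted majority of $v_0$ over its source-like points. Ties are broken arbitrarily.

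### 4.3 Access to the Source

A source-present scheme uses empirical errors for $\mathrm{Est}$ and makes the $\tau+1$ choices with the exponential mechanism. A source-free scheme releases all of $\mathrm{Est}$ privately, and the adapter runs the procedure.

## 5 Hard Adaptation Tasks

### 5.1 Setup

We describe the tasks behind Theorem 3.2(b). An example is a triple $x=(c,g,z)$, where:

- $c$ is a bit;
- $g\in\{0,1\}\times[G]$ is a *group*, whose first coordinate $\sigma(g)$ is its *side*;
- $z\in\{0,1\}^{K\times N}$ consists of $K$ *blocks* of $N$ features.

A choice $T=(T_g)_g$ with $T_g\in[N]^K$ *marks* one feature in each block of each group. For $y\in\{0,1\}$ let
$$h_{y,T}(c,g,z)=c\oplus y\oplus\mathbf 1\big[\sigma(g)\ne y\text{ and some feature of }z\text{ marked by }T_g\text{ equals }1\big].$$
These functions form $\mathcal H$. For fixed $(c,g)$, each is a constant, a disjunction or a negated disjunction. So each is a linear classifier in the Boolean features $e_{(c,g)}\otimes(1,z)$.

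The only augmentation erases everything except $c$. That is, $\mathcal B(c,g,z)=\{(c,g,z),(c,g_0,0)\}$ for a fixed group $g_0$.

For $p\in(0,1)^{K\times N}$ and $b\in\{0,1\}^K$, let $\Pi(p,T_g,b)$ be the product distribution with means $p$, except that the marked feature of block $a$ is set to $b_a$. Under both $P$ and $Q$, the pair $(c,g)$ is uniform. Given $(c,g)$,
$$z\sim\Pi(p_g,T_g,0)\ \text{ under }Q,\qquad z\sim\Pi(p_g,T_g,b_g)\ \text{ under }P.$$

All parameters are drawn independently. Each $T_g$ is uniform, and each entry of $p_g$ has the arcsine density $1/(\pi\sqrt{p(1-p)})$. The vector $b_g$ is uniform given its Hamming weight. In *scenario $y$*, the labeling is $h_{y,T}$, and the weight of $b_g$ has law $\kappa_0$ on side $y$ and law $\kappa_1$ on the other side. The law $\kappa_0$ puts almost all its mass on zero and $\kappa_1$ puts none there, yet their first $\ell$ moments agree (Lemma A.5).

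In both scenarios every source label equals $c\oplus\sigma(g)$, while every target label equals $c\oplus y$. The adapter needs only to learn which side is source-like.

### 5.2 Comparison with the State of the Art

The lower bound $\widetilde\Omega(\log|\mathcal H|\sqrt{\log|\mathcal X|})$ of [9, 10] concerns algorithms that are accurate on all queries simultaneously. Our tasks give the same bound when each query only has to be answered well with constant probability.

**Corollary 5.1.** Let $\mathcal H$ be the class of Theorem 3.2(b) for $\omega=2/5$. Suppose a private algorithm outputs $\mathrm{Est}$ such that, for all $P$, all $h^*\in\mathcal H$ and each fixed $h\in\mathcal H$,
$$\Pr\big[\,|\mathrm{Est}(h)-P(h\ne h^*)|\le1/10\,\big]\ge9/10.$$
Then it uses at least $c_0\ell_H\sqrt{\ell_X}/\ell^6$ examples.

### 5.3 Role of Each Component

The following is intuition only. The random means hide the marked features among many others. Releasing all features of one group then takes about $\sqrt N$ examples of that group, which suggests a total of $G\sqrt N$.

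A model could try to do better by releasing a small random fraction of the features in every group. It would hit a marked feature in a few groups, and the adapter could pool that evidence. Matching moments defeats this strategy, because evidence arises only from hitting many marked features *in the same group*. Lemma A.4 shows that no private model can produce such joint evidence.

## 6 Conclusion

When source-like samples can be a minority, a private model that recognizes them costs as much in the worst case as a synthetic copy of the source. Such a model exists for exactly the same classes. Letting the private computation see the target removes this cost.

Our results concern sample complexity for binary, realizable tasks, and the algorithms are not claimed to be efficient. It remains open whether $n_{\rm SF}(\mathcal H)$ is polynomially related to the cost of synthetic data for each individual class.

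## Appendix A: Theoretical Details

There are countably many inputs, so all output laws of a model have densities with respect to one measure. We identify each law with its density.

### A.1 Upper Bounds

**Lemma A.1.** Under (1), $Q(\mathcal D_S\cap\{v_0\ne h^*\})\le9/\tau$ and $O(\mathcal D_O)\le9/\tau$.

*Proof.* Choose $v^*\in\mathcal V$ with $Q(v^*\ne h^*)\le\zeta$. Then $\mathrm{cost}(v^*)\le\zeta$, so $\mathrm{cost}(v_0)\le2\zeta$. Put $E=Q(\{v^*\ne v_0\}\setminus R_\tau)$. Comparing $v_t$ with $v^*$ gives
$$\tau^{-1}Q(R_t\setminus R_{t-1})-\mathrm{cost}(v_t)\ge E/\tau-2\zeta.$$
Summing over $t$ yields $E+\sum_{t\ge1}\mathrm{cost}(v_t)\le3/\tau$. The first quantity in the lemma is at most $E+\zeta\le4/\tau$.

Since $O\le P$ and $O\le Q$, every $v\in\mathcal V$ has $O(v\ne h^*)\le\mathrm{cost}(v)+2\zeta$. Also $\mathcal D_O\subseteq\bigcup_{t=0}^\tau\{v_t\ne h^*\}$. Hence $O(\mathcal D_O)\le2\zeta+3/\tau+2(\tau+1)\zeta\le9/\tau$. ∎

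**Lemma A.2.** In an admissible task, every component of the neighbor graph lies in one class. Each class of positive mass has a component $C_i$ with $Q_i(C_i)\ge1-q$.

*Proof.* Neighbors share a label by consistency. A union of components has no outside neighbors, and neither does its complement in the class. By expansion, its $Q_i$-mass lies outside $(q,1-q)$. If every component had mass at most $q$, some union would have mass in $(q,2q]$, a contradiction. ∎

*Proof of Claim 3.1, Theorem 3.2(a), and sufficiency in Theorem 3.3.* Write $w_i=Q(\mathcal X_i)$ and $\alpha=9/\tau$. Overlap gives $O(C_i)\ge(\omega-q)w_i$. By Lemma A.1, the correct votes in $C_i$ have mass at least $(\omega-q)w_i-2\alpha$, and the wrong votes have mass at most $\alpha$. So $C_i$ is labeled correctly unless $w_i\le3\alpha/(\omega-q)$. The target error is at most $q+6\alpha/(\omega-q)<1/10$.

In the source-present case, uniform convergence gives (1) with probability $0.99$ from $O(d/\zeta^2)$ examples. By [22], $\log|\mathcal V|=O(d\log(1/\zeta))$. Each score has sensitivity $1/n$. The exponential mechanism [23] with privacy parameter $1/(\tau+1)$ therefore optimizes it to within $O(\tau\log(|\mathcal V|/\beta)/n)$, except with probability $\beta$. Taking $\beta=1/(100(\tau+1))$ and composing proves Claim 3.1(a).

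In the source-free case we use two published results. Each gives a private algorithm that, with probability $0.99$, estimates the empirical errors of all $h\in\mathcal H$ to any fixed accuracy.

- For finite $\mathcal H$ and $\mathcal X$, $\ \widetilde O(\log|\mathcal H|\sqrt{\log|\mathcal X|})\cdot\mathrm{polylog}(1/\delta)$ examples suffice [8].
- For $L<\infty$, $\ O_L(\mathrm{polylog}(1/\delta))$ examples suffice [11, Corollary 1.2 and the discussion following it].

With uniform convergence, each yields (1). This proves Theorem 3.2(a) and the "if" part of Theorem 3.3.

For Claim 3.1(b), release a classifier with source error at most $\alpha'$ and let all points vote. The correct votes in $C_i$ have mass at least $(\omega-q)w_i-\alpha'$. This exceeds $w_i/2$ unless $w_i\le\alpha'/(\omega-q-1/2)$. The target error is thus at most $q+2\alpha'/(\omega-q-1/2)$. For finite $\mathcal H$, the exponential mechanism finds such a classifier from $O(\log|\mathcal H|)$ examples. ∎

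### A.2 Higher-order Fingerprinting

Group privacy removes a fixed set of $k$ examples at an additive cost proportional to $\delta$. We need to remove about $m^k$ different sets, and cannot pay that cost for each. After random subsampling, one payment covers them all.

**Lemma A.3 (Simultaneous group privacy).** Let $(M_r)_{r\in\{0,1\}^m}$ be probability laws with $\int(M_r-eM_{r'})_+\le\delta$ whenever $r,r'$ differ in one bit. For uniform $r$ and $J\subseteq[m]$, put
$$\bar M=\mathbb E\,M_r,\qquad \nu_J=\mathbb E[M_r\mid r_J=0].$$
For every $k$ there is a measure $0\le\mu\le\bar M$ of mass at least $1-4^km\delta$ such that $\mu\le2^k\nu_J$ for all $|J|\le k$.

*Proof.* Let $r^{(j)}$ be $r$ with bit $j$ flipped. Put $D_j=\mathbb E(M_r-eM_{r^{(j)}})_+$ and $D=\sum_jD_j$, so that $\int D\le m\delta$.

Let $W_J=\mathbb E[M_r\mathbf 1\{r_J=0\}]=2^{-|J|}\nu_J$. For $j\notin J$, splitting on $r_j$ gives
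$$W_J\le(1+e)W_{J\cup\{j\}}+D_j.$$
Start from $W_\emptyset=\bar M$ and add the elements of $J$ one at a time. Since $1+e<4$,
$$\bar M\le4^{|J|}(W_J+D)\le2^k\nu_J+4^kD.$$
Take $\mu=(\bar M-4^kD)_+$. ∎

**Lemma A.4 (Fingerprinting of order $k$).** For each list $\mathbf z=(z_1,\dots,z_m)$ of rows in $\{0,1\}^{k\times N}$, let $\mu_{\mathbf z}$ be a nonnegative measure on outputs. Suppose that for every $J\subseteq[m]$ with $|J|\le k$ we have $\mu_{\mathbf z}\le2^k\nu_{J,\mathbf z}$, where $\nu_{J,\mathbf z}$ is a probability law that does not depend on the rows in $J$.

For $T\in[N]^k$, let $f_T(o,p)\in[0,1]$ be a function of the output $o$ and of the *unmarked* entries of $p$. Define
$$F(b)=\mathbb E_{T,p}\ \mathbb E_{\mathbf z\sim\Pi(p,T,b)^m}\int f_T(o,p)\,d\mu_{\mathbf z}(o),$$
where $T$ is uniform and $p$ has independent arcsine entries. Then
$$\Big|\sum_{b\in\{0,1\}^k}(-1)^{|b|}F(b)\Big|\le\Big(\frac{2\pi m}{\sqrt N}\Big)^k.$$

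*Proof.* Let $\Phi_T(p)=\mathbb E\int f_T\,d\mu_{\mathbf z}$, where the entries of the rows are independent with means $p$, including the marked entries. This is a polynomial in the marked means $p_T=(p_{a,T_a})_{a\le k}$. The fundamental theorem of calculus gives
$$\sum_b(-1)^{k-|b|}\,\Phi_T\big|_{p_T=b}=\int_{[0,1]^k}\frac{\partial^k\Phi_T}{\prod_a\partial p_{a,T_a}}\,dp_T.$$

Put $U_{j,a,i}=(z_{j,a,i}-p_{a,i})/\sqrt{p_{a,i}(1-p_{a,i})}$. Given $p$, these variables are independent with mean $0$ and variance $1$. Only the likelihood of $\mathbf z$ depends on $p_T$. Differentiating it in $p_{a,T_a}$ multiplies it by
$$\frac{\sum_jU_{j,a,T_a}}{\sqrt{p_{a,T_a}(1-p_{a,T_a})}}.$$
The denominator turns Lebesgue measure into $\pi$ times the arcsine law. After this change of measure, the law of $(p,\mathbf z)$ is the same for every $T$. Averaging over $T$ and expanding the product, we get
$$\sum_b(-1)^{k-|b|}F(b)=\pi^k\sum_{\mathbf j\in[m]^k}\mathbb E\int Y_{\mathbf j}\,d\mu_{\mathbf z},\qquad Y_{\mathbf j}=N^{-k}\sum_Tf_T(o,p)\prod_{a=1}^kU_{j_a,a,T_a}.$$

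Fix $\mathbf j$ and let $J=\{j_1,\dots,j_k\}$. The corresponding expectation is at most $2^k\,\mathbb E\int|Y_{\mathbf j}|\,d\nu_{J,\mathbf z}$ in absolute value. When $o\sim\nu_{J,\mathbf z}$, the output is independent of the rows in $J$ given $p$. So, given $(o,p)$, the $N^k$ products in $Y_{\mathbf j}$ are orthonormal, and $\mathbb E\,Y_{\mathbf j}^2\le N^{-k}$. Each of the $m^k$ expectations is therefore at most $2^kN^{-k/2}$ in absolute value. ∎

**Lemma A.5.** Let $\theta\in(0,1)$, $A=\lceil8/\theta\rceil$ and $K=A\ell^2$. There are laws $\kappa_0,\kappa_1$ on $\{0,\dots,K\}$ with equal moments up to order $\ell$, with $\kappa_0(0)\ge1-\theta$ and $\kappa_1(0)=0$.

*Proof.* Lagrange interpolation at the nodes $1,A,4A,\dots,A\ell^2$ gives a signed measure $\eta$ on these nodes with $\int u\,d\eta=u(0)$ for all polynomials $u$ of degree at most $\ell$. The weight at $1$ is positive. The other weights satisfy
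$$|\eta(As^2)|=\frac1{As^2-1}\prod_{t\in[\ell]\setminus\{s\}}\frac{t^2}{|t^2-s^2|}=\frac1{As^2-1}\cdot\frac{2(\ell!)^2}{(\ell-s)!\,(\ell+s)!}\le\frac4{As^2}.$$
So the negative part $\eta^-$ has mass at most $7/A\le\theta$. The measures $\mathbf 1_{\{0\}}+\eta^-$ and $\eta^+$ have equal moments of orders $0,\dots,\ell$. Normalize them to obtain $\kappa_0$ and $\kappa_1$. ∎

### A.3 Proof of Theorem 3.2(b) and Corollary 5.1

**Parameters.** Use the construction of Section 5.1 with $\theta=(1-2\omega)/100$, with $K,\kappa_0,\kappa_1$ from Lemma A.5, and with
$$N=\lfloor\ell_X/(2K)\rfloor,\qquad G=\lfloor\ell_H/(4K\ell)\rfloor.$$
For large $C_0$ we have $G\ge1$, $\ \sqrt N\ge16\pi K\ell$, and
$$\log_2|\mathcal X|=KN+\log_2(4G)\le\ell_X,\qquad\log_2|\mathcal H|\le1+2GK\log_2N\le\ell_H.$$
Suppose a source-free scheme succeeds with
$$n\le\frac{G\sqrt N}{16\pi K}.\tag{2}$$
The right side is $\Theta(\ell_H\sqrt{\ell_X}/\ell^6)$, so it suffices to reach a contradiction. Put $\lambda=n/G$ and $k=\lceil\log_4(40n)\rceil$. Then $k\le\ell$, and (2) gives
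$$2\pi K(\lambda+k)/\sqrt N\le1/4.\tag{3}$$

**Success separates the scenarios.** Consistency holds because $h_{y,T}(c,g_0,0)=c\oplus y$. Expansion holds because all target points with the same $c$ are neighbors.

On a group with $b_g=0$, the measures $P$ and $Q$ coincide. By Markov's inequality, with probability at least $0.99$, at most a $1-2\omega$ fraction of the groups on side $y$ have $b_g\ne0$. The task is then admissible.

Let $f$ be the probability, over $x\sim Q$ and the adapter's randomness, that the output classifier assigns $x=(c,g,z)$ the label $c$. Success gives $\mathbb Ef\ge0.99\cdot0.81>0.8$ in scenario $0$. Likewise $\mathbb Ef<0.2$ in scenario $1$.

The quantity $f$ is a function of the released model, of $T$, and of the unmarked means. We show that for every such function with values in $[0,1]$, the two expectations differ by less than $0.14$.

**Changing one group.** Pass from one scenario to the other by switching the law of $b_g$ for one group at a time. Throughout, label the source by $c\oplus\sigma(g)$. Fix one step and its group $g$. Let $F(b)$ be the expectation of $f$ when $b_g=b$.

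Generate the source sample as follows. Every position receives an example drawn from the other groups. Independently, each position is *open* with probability $1/G$. An open position $j$ also receives an example $\xi_j$ from group $g$ and a fair bit $r_j$, and it uses $\xi_j$ exactly when $r_j=1$. This produces the correct law, since group $g$ has mass $1/(2G)$. The number $m$ of open positions is binomial with mean $\lambda$.

Fix the open positions and all these examples, and apply Lemma A.3 to the model's law as a function of $r$. The resulting measure $\mu$ is determined by the positions and examples alone. The law $\nu_J$ does not depend on $\xi_j$ for $j\in J$. Define $\widetilde F(b)$ like $F(b)$, with $\mu$ in place of $\bar M$. Then
$$0\le F(b)-\widetilde F(b)\le4^k\lambda\delta.\tag{4}$$

**Bounding mixed differences.** Take a set $I$ of $k$ blocks, and fix $b$ outside $I$. Condition on:

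- the open positions;
- all parameters and examples of the other groups;
- the parts of $p_g$, $T_g$ and the $\xi_j$ outside the blocks in $I$.

The law of these variables does not depend on $b_I$. What remains is the setting of Lemma A.4. Hence
$$\Big|\sum_{b_I}(-1)^{|b_I|}\widetilde F(b)\Big|\le\Big(\frac{2\pi}{\sqrt N}\Big)^k\mathbb E\,m^k\le\lambda\Big(\frac{2\pi(\lambda+k)}{\sqrt N}\Big)^k\le\frac{\lambda}{(4K)^k}.\tag{5}$$
The last step is (3). For the middle step, a binomial variable satisfies $\mathbb E[m\,u(m)]\le\lambda\,\mathbb E\,u(m+1)$ for nondecreasing $u$. Induction on $j$ then gives $\mathbb E(m+s)^j\le(\lambda+s+j)^j$ for $s\ge0$. In particular $\mathbb E\,m^k\le\lambda(\lambda+k)^{k-1}$.

**Matching moments.** Let $\varphi(w)$ be the average of $\widetilde F$ over vectors of weight $w$. For $0\le w\le K-k$, the forward difference $\Delta^k\varphi(w)$ is, up to sign, an average of the sums in (5). Indeed, choose $I$ uniformly, and choose $b$ uniformly of weight $w$ outside $I$. So $|\Delta^k\varphi|\le\lambda(4K)^{-k}$.

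Let $u$ be the polynomial of degree less than $k$ that agrees with $\varphi$ at $0,\dots,k-1$. Summing differences $k$ times gives, for $0\le w\le K$,
$$|\varphi(w)-u(w)|\le\binom wk\lambda(4K)^{-k}\le\lambda4^{-k}.$$
The polynomial $u$ has the same mean under $\kappa_0$ and $\kappa_1$. Together with (4), this shows that the step changes $\mathbb Ef$ by at most $\lambda(4^k\delta+2\cdot4^{-k})$.

There are $2G$ steps, and $40n\le4^k\le160n$. The total change is at most
$$2n(4^k\delta+2\cdot4^{-k})\le320n^2\delta+0.1<0.14.$$
This contradiction proves Theorem 3.2(b).

For Corollary 5.1, let $f$ be the indicator of $\mathrm{Est}(h_{0,T})\le1/5$. In scenario $0$, the hypothesis $h_{0,T}$ has source error $0$. In scenario $1$ it errs on every group of side $1$ with $b_g=0$, so its error is at least $2/5$ with probability at least $0.99$. Again $\mathbb Ef$ is above $0.8$ in one scenario and below $0.2$ in the other, which is impossible under (2). ∎

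### A.4 Lower Bounds in Theorem 3.3

**The dual VC dimension.** Let $N\ge1$ with $2N\le d^*$. There are hypotheses $h_i,h_i'$ for $i\in[N]$, and points $x(v)$ for $v\in\{0,1\}^N$, with
$$h_i(x(v))=v_i,\qquad h_i'(x(v))=1-v_i.$$
There is also a point $x_0$ on which all $2N$ hypotheses vanish.

Draw $T\in[N]$ uniformly and $p$ with arcsine entries. For $b\in\{0,1\}$, let $P_b$ be the law of $x(z\oplus c\mathbf 1)$, where $c$ is a fair bit and $z\sim\Pi(p,T,b)$. In scenario $b$, the source is an equal mixture of $P_b$ and $x_0$. The labeling is $h_T$ if $b=0$ and $h_T'$ if $b=1$. In both scenarios, the source label is $c$ on $P_b$ and $0$ on $x_0$.

The target is $Q=(P_0+P_1)/2$. For a target point $x$, let $\mathcal B(x)$ be the set of target points with the same value of $h_T$. Both tasks are admissible, since $O\ge P_b/2$ and the classes are balanced under $P_b$ and $Q$.

Let $f_T$ be the expected $Q$-agreement of the adapter's output with $h_T$. It does not depend on $p_T$. Success makes its expectation at least $0.81$ for $b=0$ and at most $0.19$ for $b=1$.

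Apply Lemmas A.3 and A.4 with $k=1$ and $m=n$, after conditioning on the bits $c$. Here $r_j=0$ means that example $j$ is $x_0$. We obtain $0.62\le4n\delta+2\pi n/\sqrt N$, so $n\ge\sqrt N/11$. ∎

**The Littlestone dimension.** Suppose that $L=\infty$ and that a scheme succeeds with $n$ examples. By shuffling the input, we may assume that $M$ is symmetric.

A class of infinite Littlestone dimension contains arbitrarily long thresholds (Shelah; see [13]). That is, for every $R$ there are points, which we call $1,\dots,R$, and hypotheses with $h_t(i)=\mathbf 1[i\ge t]$ for $i,t\in[R]$.

We use one consequence of privacy twice. Let $M_s$ be the model's law when one example $s$ varies and the others are fixed. Let $\nu$ be any one of these laws. Then
$$\min(M_s,e\nu)=\rho_s\nu,\qquad0\le\rho_s\le e,\qquad\|M_s-\rho_s\nu\|_1\le\delta.\tag{6}$$

For a multiset $W$ of $m$ points, let $Q_W$ be its empirical law, and let $\mathcal B(x)=W$ for $x\in W$. Let $f(o,W)$ be the expected fraction of $W$ that the adapter labels $0$, and put $F(S,W)=\mathbb E f(M(S),W)$. Fix $m$ so large that $2n^2/m+en/\sqrt m\le0.005$, and put $\xi=1/(100n)$.

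*Step 1: only the order matters.* If the $n+m$ points of $(S,W)$ are distinct, list them in increasing order. Write each source point as its label and each target point as $*$. Call the resulting word the *type*.

Color each $(n+m)$-subset of $[R]$ by the values of $F$ on all types, rounded to multiples of $\xi$. By Ramsey's theorem, for large $R$ there is an arbitrarily large set $\Gamma$ and a function $\phi$ with
$$|F(S,W)-\phi(\text{type})|\le\xi$$
whenever the points are distinct and lie in $\Gamma$.

*Step 2: two scenarios.* Split $\Gamma$ into consecutive thirds $\Gamma_1<\Gamma_2<\Gamma_3$. Draw the points of $W$ independently and uniformly from $\Gamma_2$, and let $Q=Q_W$.

- In scenario $0$, $P=\frac12Q_W+\frac12\mathrm{Unif}(\Gamma_3)$ and the threshold is $\min\Gamma_3$.
- In scenario $1$, $P=\frac12\mathrm{Unif}(\Gamma_1)+\frac12Q_W$ and the threshold is $\min\Gamma_2$.

In scenario $y$ all target points have label $y$. Both tasks are admissible, so the two values of $\mathbb EF(S,W)$ differ by at least $0.62$.

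*Step 3: shared points do not help.* Replace the source points drawn from $Q_W$ by fresh uniform points of $\Gamma_2$, one at a time, keeping their labels. For one replacement, condition on the other source examples and on the positions in $W$ from which they were copied. Fewer than $n$ entries of $W$ are then fixed, and the rest are still independent and uniform.

Given $W=(w_1,\dots,w_m)$, the model's law changes from $\frac1m\sum_iM_{w_i}$ to $\mathbb E_{s\in\Gamma_2}M_s$. Apply (6), and bound the variance of the average of the independent $\rho_{w_i}$ pointwise. The expected $L_1$ distance between the two laws is at most $2\delta+2n/m+e/\sqrt m$. All replacements together change $\mathbb EF$ by less than $0.01$ in each scenario.

For large $\Gamma$, the $n+m$ points are now distinct with probability at least $0.99$. Break any ties arbitrarily to define a type. The two means of $\phi(\text{type})$ then differ by at least $0.62-0.04-2\xi>1/2$.

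The number of source labels equal to $0$ has the same law in both scenarios. Hence there are two types with the same source word $0^a1^{n-a}$ whose values of $\phi$ differ by at least $1/2$.

*Step 4: one example can be located.* Each of these types can be turned into $0^a1^{n-a}*^m$ in $n$ moves, where a move shifts one source letter left across a run of stars. So some move changes $\phi$ by an amount $\beta$ with $|\beta|\ge1/(4n)$.

Fix the points not involved in this move at the two ends of $\Gamma$. Between them choose
$$s_1<W_1<s_2<W_2<\dots<s_Z<W_Z,$$
where each $W_j$ is a set with as many points as the run. Since $\Gamma$ is arbitrarily large, so is $Z$.

Let $F_{ij}$ be the value of $F$ when the moving source point is $s_i$ and the run is $W_j$. For a constant $\bar\phi$, and with the appropriate sign of $\beta$,
$$\big|F_{ij}-\bar\phi-\tfrac\beta2\operatorname{sign}(j-i)\big|\le\xi\qquad(i\ne j).$$
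By (6), $F_{ij}$ is also within $\delta$ of $\int\rho_{s_i}f_j\,d\nu$, where $f_j\in[0,1]$ is $f$ for the target containing $W_j$.

Hilbert's inequality states that
$$\Big|\sum_{i\ne j}\frac{u_iv_j}{j-i}\Big|\le\pi\|u\|_2\|v\|_2.$$
Apply it to $u_i=\rho_{s_i}(o)$ and $v_j=f_j(o)$, and integrate over $o\sim\nu$. The constant $\bar\phi$ cancels by antisymmetry, leaving
$$\Big(\frac1{8n}-\xi-\delta\Big)\sum_{i\ne j}\frac1{|j-i|}\le\pi eZ.$$
The first factor is positive and does not depend on $Z$, while the sum grows like $2Z\ln Z$. This is a contradiction for large $Z$. ∎
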